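# The Set Covering Relaxation of the Vehicle Routing Problem with Time Windows Is Asymptotically Exact for Every Customer Distribution with Finite Mean Distance

Claude

*Autonomous unpublished manuscript*

### Abstract

Column generation methods for the Vehicle Routing Problem with Time Windows rely on the linear programming relaxation of a set covering formulation. Bramel and Simchi-Levi proved that this relaxation and the integer optimum have the same limiting cost per customer. They assumed i.i.d. customers with bounded locations, whose loads, service times and time windows have a Lipschitz density and are independent of the locations. We prove the same conclusion for every i.i.d., or merely exchangeable, sequence of customers whose mean distance to the depot is finite. Under this assumption alone, the expected gap $G_n$ with $n$ customers satisfies $\sum_{n\le M}G_n/n^2=O(\log\log M)$, with a constant depending only on the mean distance. When the number of customers per route is bounded, the series converges. In that case we also determine exactly which sequences can be eventual lower bounds for $G_n/n$: those whose maxima over dyadic blocks are summable. The proofs rest on an inequality, valid for every instance, that bounds the integer optimum in terms of the relaxations of random subinstances.

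---

In the Vehicle Routing Problem with Time Windows (VRPTW), vehicles of limited capacity leave a depot, collect loads from customers, and return. Service at each customer takes a given time and must fall within a given interval. The goal is to serve everyone while traveling as little as possible. Balinski and Quandt (1964) proposed modeling delivery problems with one variable for each feasible route, and Desrochers, Desrosiers and Solomon (1992) developed this *set covering formulation* into an effective algorithm for the VRPTW. Its success depends on the linear programming relaxation being close to the integer optimum.

Bramel and Simchi-Levi (1997) gave a probabilistic explanation for this closeness. For independent and identically distributed customers, they showed that the two values have the same limit per customer, and they reported an expected difference of $O(n^{8/9})$. Their model has bounded locations, a Lipschitz density for the remaining customer data, and independence between the two. The proof moves customers to a grid and uses the density to show that this changes little. It therefore excludes integer loads, fixed service times, windows chosen from a menu of appointment slots, and windows that vary by neighborhood. Related work describes the limiting cost itself. See Bramel and Simchi-Levi (1996) for the VRPTW, Federgruen and van Ryzin (1997) for packing problems with certain consistency properties, and Rhee and Talagrand (1991) for multidimensional bin packing under a large class of distributions.

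Here we dispense with the grid. *We show that the fractional and integer costs per customer have the same limit for every exchangeable sequence of customers with finite mean distance to the depot.* We also bound the gap uniformly over such sequences and, when routes contain a bounded number of customers, characterize how slowly it can vanish. These results do not improve the exponent $8/9$ in the smooth model. They describe what holds without smoothness, where we show that no polynomial saving over $n$ can be guaranteed.

The proof compares an instance with its own random subinstances. The closest idea we know is due to Alon et al. (2012), who combine fractional matchings of random subsets of a hypergraph and round the result by the theorem of Frankl and Rödl (1985). In a similar spirit, Hladký, Hu and Piguet (2021) show that integer and fractional tilings are not distinguished in graph limits. Such methods could plausibly be adapted to give the equality of the limits. Our bounds, however, add up the gaps over all problem sizes, and so they cannot tolerate a fixed rounding loss per customer. The main new step is an inequality that, for routes of bounded size, has no additive error term.

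Section 1 states the model and the results, and Section 2 works through an example that explains their form. Sections 3 and 4 contain the proofs. Section 5 draws consequences for column generation, and Section 6 considers other routing models.

## 1 The Model and the Main Results

Let $N=\{1,\ldots,n\}$ index the customers. Customer $i$ has a location $Y_i\in\mathbb R^2$, a load $w_i$, an earliest starting time $e_i$, a service time $s_i$ and a latest finishing time $l_i$. These four *parameters* lie in $[0,1]$ and satisfy $e_i+s_i\le l_i$. The depot is at the origin and has no time window, and $d_i=\|Y_i\|$. Vehicles have unit capacity and unit speed, and they may wait.

A nonempty set $r\subseteq N$ is a *route* if its total load is at most 1 and one vehicle can serve its customers, in some order, within their windows. Its cost $c_r$ is the length of the shortest tour from the depot that does so. By the definitions and the triangle inequality:

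**(R1)** Each singleton $\{i\}$ is a route of cost $2d_i$.

**(R2)** Each nonempty subset of a route is a route of no greater cost.

The set covering formulation, problem $P$, is

$$\min\Big\{\sum_r c_ry_r\ \Big|\ \sum_{r\ni i}y_r\ge1\ \ \forall i\in N,\quad y_r\in\{0,1\}\ \ \forall r\Big\}.$$

Let $Z_n^*$ be its value, and let $Z_n^{\rm LP}$ be the value when $y_r\in\{0,1\}$ is relaxed to $y_r\ge0$. Both are Borel functions of the data and lie between $0$ and $2\sum_id_i$. For $S\subseteq N$, we write $Z^{\rm LP}(S)$ for the value of the relaxation on the customers of $S$ alone.

The customers are the first $n$ terms of an infinite random sequence $(Y_i,w_i,e_i,s_i,l_i)$, $i\ge1$. The sequence is *exchangeable* if its distribution is unchanged by finite permutations of the indices. This includes every i.i.d. sequence, with any dependence among the data of a single customer. The sequence is *$k$-bounded* if, almost surely, no route has more than $k$ customers. This holds, for example, if all loads are at least $1/k$, or if all service times are. Put

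$$E(d)=E[d_1],\qquad G_n=E\big[Z_n^*-Z_n^{\rm LP}\big].$$

**Theorem 1.1** *Let the customers be exchangeable, with $E(d)<\infty$.*

*(i) The following limits exist, are finite and are equal:*

$$\lim_{n\to\infty}\frac1nZ_n^{\rm LP}=\lim_{n\to\infty}\frac1nZ_n^*\quad\text{(a.s.)}.$$

*(ii) For every integer $M\ge3$,*

$$\sum_{n=1}^M\frac{G_n}{n^2}\le2E(d)\,(7+\ln\ln M).$$

*(iii) If the sequence is also $k$-bounded, then*

$$\sum_{n=1}^\infty\frac{G_n}{n^2}\le2E(d)\,\big(3+\ln(4k)\big).$$

For i.i.d. customers, the assumption $E(d)<\infty$ is necessary for (i). Indeed, $Z_n^{\rm LP}\ge2d_n$, and if $E(d)=\infty$, the Borel–Cantelli lemma gives $\limsup d_n/n=\infty$ almost surely. Note also that $c_r\ge2\sum_{i\in r}w_id_i$, which yields the radial bound $Z_n^{\rm LP}\ge2\sum_iw_id_i$ of Haimovich and Rinnooy Kan (1985). Hence, for i.i.d. customers with $E(d)<\infty$ and $E[w_1d_1]>0$, the ratio $Z_n^*/Z_n^{\rm LP}$ tends to 1 almost surely.

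The second theorem shows that, for routes of bounded size, summability is the exact limit on how slowly the gap per customer can vanish.

**Theorem 1.2** *For nonnegative numbers $g_1,g_2,\ldots$, the following are equivalent.*

*(a) $\displaystyle\sum_{j\ge0}\ \max_{2^j\le n<2^{j+1}}g_n<\infty$.*

*(b) There is an exchangeable sequence of customers, $k$-bounded for some $k$ and with $E(d)<\infty$, such that $G_n\ge ng_n$ for all sufficiently large $n$.*

*When (a) holds, the customers in (b) can be taken i.i.d. and 2-bounded, with locations on the unit circle and constant parameters.*

Two consequences follow. First, no rate holds for all distributions and all $n$. Given any positive $\varepsilon_n\to0$, let $g_n=\varepsilon_n$ on a sufficiently sparse subsequence and $g_n=0$ elsewhere. This gives a distribution with $G_n\ge\varepsilon_nn$ infinitely often.

Second, the largest gap that can persist for all large $n$ is $n/\ln n$, up to powers of $\ln\ln n$. Theorem 1.1(ii) implies

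$$\liminf_{n\to\infty}\frac{G_n\ln n}{n}\le2E(d)$$

without any bound on route size, while Theorem 1.2 gives a distribution with $G_n\ge n/(\ln n\,(\ln\ln n)^2)$ for all large $n$.

## 2 Motivation

Fix countably many distinct *sites* on the unit circle. Each customer independently chooses a site according to fixed probabilities, and has parameters $(w,e,s,l)=(\frac12,0,\frac12,1)$. Two services fill the whole day and leave no time to travel between customers. The routes are therefore the singletons and the pairs of customers at a common site, and each costs 2.

**Lemma 2.1** *In this model, $Z_n^{\rm LP}-n$ is the number of sites with exactly one customer. The gap $Z_n^*-Z_n^{\rm LP}$ is the number of sites whose number of customers is odd and at least three.*

*Proof.* Both problems separate by site. A site with $\nu$ customers has integer cost $2\lceil\nu/2\rceil$. If $\nu=1$, its fractional cost is 2. If $\nu\ge2$, weight $1/(\nu-1)$ on every pair gives a fractional solution of cost $\nu$. This is optimal, because each route costs at least the number of customers it serves. ∎

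An arbitrarily small perturbation of the locations can destroy every pair, so moving customers is of no use in this model. A different mechanism is at work. A site of probability $\mu$ contributes at most $\min\{1,(n\mu)^3\}/n$ to $G_n/n$. This is of order $\mu$ when $n\approx1/\mu$, and it decays geometrically as $n$ is repeatedly doubled or halved. The same site contributes $\mu(1-\mu)^{n-1}$ to $E[Z_n^{\rm LP}]/n-1$, and this contribution falls from $\mu$ to nearly zero around the same value of $n$.

Thus a gap at one problem size is accompanied by a comparable *decrease in the fractional cost per customer* at nearby sizes. That cost starts at $2E(d)$ and stays nonnegative, so its total decrease is finite. The next section establishes such an accounting in general.

## 3 Proof of Theorem 1.1

We first fix an instance and an integer $k\ge1$. We describe a rounding procedure, construct a potential function that pays for it, and bound the potential by the relaxations of random subinstances. The distribution of the customers enters only in the last step.

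### Short Routes and a Rounding Procedure

Call a route *short* if it has at most $k$ customers. Throughout, $\eta=1/k$, except that we may take $\eta=0$ when every route is short. Let $\mathbf 1_S$ be the indicator vector of $S$, and write $\mathbf 1_i=\mathbf 1_{\{i\}}$. For $b\in\mathbb R_+^N$, define

$$F(b)=\min\Big\{\sum_{r\text{ short}}c_ry_r\ \Big|\ \sum_{r\text{ short},\ r\ni i}y_r\ge b_i\ \ \forall i\in N,\quad y\ge0\Big\}.$$

By duality, $F(b)$ is the maximum of $\pi\cdot b$ over all $\pi\ge0$ such that $\sum_{i\in r}\pi_i\le c_r$ for every short route $r$. By (R1), these vectors satisfy $\pi_i\le2d_i$. Hence $F$ is nondecreasing, convex, positively homogeneous and Lipschitz.

A *fractional partition* of $S$ is a nonnegative weighting of the short routes contained in $S$ that gives each customer of $S$ total weight exactly 1.

**Lemma 3.1** *For every $S\subseteq N$, the least cost of a fractional partition of $S$ is $F(\mathbf 1_S)$, and*

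$$F(\mathbf 1_S)\le Z^{\rm LP}(S)+2\eta\sum_{i\in S}d_i.$$

*Proof.* If a solution covers customer $i$ more than required, move the excess weight from routes $r\ni i$ to $r\setminus\{i\}$, discarding empty sets. This changes the coverage of no other customer and, by (R2), does not increase the cost. Doing so for each $i$ proves the first claim. It also shows that $Z^{\rm LP}(S)$ has an optimal solution $y$ that covers each customer of $S$ exactly once.

If every route is short, the inequality is now clear. Otherwise we use the tour partitioning of Haimovich and Rinnooy Kan (1985). Let the shortest feasible tour of $r$ visit $i_1,\ldots,i_m$ in this order. For each offset $u\in\{0,\ldots,k-1\}$, cut the tour after every $i_j$ with $j<m$ and $j\equiv u\pmod k$. The pieces are short routes, and we give each of them weight $y_r/k$. A cut after $i_j$ adds length

$$d_{i_j}+d_{i_{j+1}}-\|Y_{i_j}-Y_{i_{j+1}}\|\le2d_{i_j},$$

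and it occurs for only one offset. The total increase is therefore at most $\frac2k\sum_ry_r\sum_{i\in r}d_i=\frac2k\sum_{i\in S}d_i$. ∎

The *dive* starts with $S=N$ and repeats the following step until $S$ is empty. Find a least-cost fractional partition $y$ of $S$, breaking ties by any fixed measurable rule. Choose one route $r$ with probability proportional to $y_r$, send a vehicle on it, and replace $S$ by $S\setminus r$.

This procedure is not new. It is the iterative randomized rounding of Byrka et al. (2013) applied to routes, and a randomized form of the diving heuristics studied by Sadykov et al. (2019). Let $Z_n^{\rm D}$ be the total length it produces, averaged over its random choices. Clearly $Z_n^*\le Z_n^{\rm D}$.

### A Potential Function

Set $p_0=1/(4k)$, and let $U_i$, $i\in N$, be independent and uniform on $(0,1)$. For $0<p\le p_0$, give customer $i$ the random covering requirement

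$$X_i=\begin{cases}U_i^{-1/2},&\text{if }U_i\le p,\\0,&\text{otherwise.}\end{cases}$$

Write $X^S=\sum_{i\in S}X_i\mathbf 1_i$ and $\Psi_p(S)=E[F(X^S)]$. Since $E[X_i]=2\sqrt p$, Jensen's inequality and (R1) give

$$2\sqrt p\,F(\mathbf 1_S)\le\Psi_p(S)\le4\sqrt p\sum_{i\in S}d_i.\tag{1}$$

Put $h=p^{-1/2}$. Given $X_i>0$, the variable $X_i$ is distributed like a variable $H$ with $\Pr(H>v)=(h/v)^2$ for $v\ge h$. Note that $E[H]=2h$. For $j\ge1$, the law of $jH$ is the law of $H$ conditioned on the event $H>jh$, which has probability $j^{-2}$. Consequently,

$$E[f(jH)]\le j^2E[f(H)]\qquad\text{whenever }f\ge0\text{ on }[h,\infty).\tag{2}$$

This scaling property is the reason for our choice of $X_i$.

For $x\in\mathbb R_+^N$ with $x_i=0$, define

$$\sigma_i(x)=\frac{F(x+h\mathbf 1_i)-F(x)}h,\qquad f_{i,x}(v)=F(x+v\mathbf 1_i)-F(x)-v\,\sigma_i(x),$$

and let $A_i(x)=E[f_{i,x}(H)]$. The function $f_{i,x}$ is convex and vanishes at $0$ and at $h$, so it is nonnegative on $[h,\infty)$. Thus $A_i(x)\ge0$, and it measures how far $F$ is from being linear in coordinate $i$. All these expectations are finite, because $F$ is Lipschitz and $H$ is integrable.

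Finally, assign to each $i\in S$ the *share*

$$\lambda_i=\Psi_p(S)-\Psi_p(S\setminus\{i\})-p\,E\big[A_i(X^{S\setminus\{i\}})\big].$$

The shares depend on $p$ and $S$. We compute their sum, and then show that deleting a short route reduces $\Psi_p$ by at least the shares of its customers.

**Lemma 3.2** *The function $p\mapsto\Psi_p(S)$ is continuously differentiable on $(0,p_0]$, and*

$$\sum_{i\in S}\lambda_i=2p\,\frac{d}{dp}\Psi_p(S).$$

*Proof.* Temporarily give each customer its own threshold $p_i$. Integrating over $U_i$ first shows that the partial derivative of $E[F(X^S)]$ with respect to $p_i$ is

$$E\big[F(X^{S\setminus\{i\}}+p_i^{-1/2}\mathbf 1_i)-F(X^{S\setminus\{i\}})\big].$$

By dominated convergence, this is continuous in the thresholds. Setting all of them equal to $p$, the chain rule gives

$$\frac d{dp}\Psi_p(S)=h\sum_{i\in S}E\big[\sigma_i(X^{S\setminus\{i\}})\big].$$

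On the other hand, conditioning on whether $X_i>0$ and using $E[H]=2h$,

$$\Psi_p(S)-\Psi_p(S\setminus\{i\})=p\,E\big[A_i(X^{S\setminus\{i\}})+2h\,\sigma_i(X^{S\setminus\{i\}})\big].$$

Hence $\lambda_i=2ph\,E[\sigma_i(X^{S\setminus\{i\}})]$, and summing over $i$ proves the lemma. ∎

**Lemma 3.3** *For $0<p\le p_0$ and every short route $r\subseteq S$,*

$$\Psi_p(S)-\Psi_p(S\setminus r)\ge\sum_{i\in r}\lambda_i.$$

*Proof.* Define

$$W=\sum_{i\in r}\big[F(X^S)-F(X^{S\setminus\{i\}})\big]-\big[F(X^S)-F(X^{S\setminus r})\big].$$

The lemma is equivalent to

$$E[W]\le p\sum_{i\in r}E\big[A_i(X^{S\setminus\{i\}})\big].\tag{3}$$

We prove (3) conditionally on $X^{S\setminus r}=x$. Let $m=|r|$, $\rho=p/(1-p)$ and $z=(m-1)\rho$. Then $z\le(k-1)/(4k-1)<1/4$.

Let $H_i$, $i\in r$, be independent copies of $H$. For $J\subseteq r$, put

$$\Gamma(J)=E\Big[F\Big(x+\sum_{i\in J}H_i\mathbf 1_i\Big)-F(x)-\sum_{i\in J}H_i\sigma_i(x)\Big].$$

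Then $\Gamma(\emptyset)=0$ and $\Gamma(\{i\})=A_i(x)\ge0$. If $|J|=j\ge2$, the point $x+\sum_{i\in J}H_i\mathbf 1_i$ is the average of the $j$ points $x+jH_i\mathbf 1_i$, $i\in J$. Convexity and (2) give

$$\Gamma(J)\le\frac1j\sum_{i\in J}E[f_{i,x}(jH)]\le j\sum_{i\in J}A_i(x).\tag{4}$$

The set $\{i\in r:X_i>0\}$ equals $J$ with probability $q_J=p^{|J|}(1-p)^{m-|J|}$. Subtracting an affine function from $F$ does not change $W$. Therefore

$$\begin{aligned}E[W\mid x]&=\sum_{J\subseteq r}q_J\Big[(|J|-1)\Gamma(J)-\sum_{i\in J}\Gamma(J\setminus\{i\})\Big]\\&=\sum_{J\subseteq r}q_J\big[\,|J|-1-(m-|J|)\rho\,\big]\Gamma(J),\end{aligned}$$

where the second equality uses $q_{J\cup\{i\}}=\rho q_J$ for $i\notin J$.

In the last sum, the terms with $|J|\le1$ are nonpositive. For $|J|\ge2$, the bracket lies between $0$ and $|J|-1$, because $z<1$. Since the upper bound in (4) is nonnegative,

$$E[W\mid x]\le\sum_{i\in r}A_i(x)\sum_{J\ni i}q_J\,|J|\,(|J|-1).$$

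Writing $|J|=\nu+1$, the inner sum equals $p(1-p)^{m-1}$ times

$$\sum_{\nu=1}^{m-1}\binom{m-1}{\nu}\rho^\nu\,\nu(\nu+1)\le\sum_{\nu\ge1}\frac{z^\nu}{\nu!}\,\nu(\nu+1)=z(z+2)e^z\le\frac9{16}e^{1/4}<1.$$

Thus

$$E[W\mid x]\le p\sum_{i\in r}(1-p)^{m-1}A_i(x).$$

Given $X^{S\setminus r}=x$, we have $X^{S\setminus\{i\}}=x$ with probability $(1-p)^{m-1}$. As $A_i$ is nonnegative everywhere,

$$(1-p)^{m-1}A_i(x)\le E\big[A_i(X^{S\setminus\{i\}})\mid x\big].$$

Averaging over $x$ proves (3). ∎

Our potential is

$$\Theta(S)=\frac1{4\sqrt{p_0}}\int_0^{p_0}\Psi_p(S)\,\frac{dp}p,$$

which is finite by (1). Its form resembles the potential of Hart and Mas-Colell (1989) for cooperative games, with the random requirements $X_i$ in place of a random coalition.

**Lemma 3.4** $Z_n^{\rm D}\le\Theta(N)$.

*Proof.* Let $y$ be a least-cost fractional partition of a nonempty set $S$. Multiply the inequality of Lemma 3.3 by $y_r$ and sum over $r$. Each customer of $S$ has total weight 1, so Lemma 3.2 gives

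$$\sum_ry_r\big[\Psi_p(S)-\Psi_p(S\setminus r)\big]\ge2p\,\frac d{dp}\Psi_p(S).$$

Divide by $4p\sqrt{p_0}$ and integrate over $(0,p_0]$. By (1), $\Psi_p(S)\to0$ as $p\to0$, and we obtain

$$\sum_ry_r\big[\Theta(S)-\Theta(S\setminus r)\big]\ge\frac{\Psi_{p_0}(S)}{2\sqrt{p_0}}\ge F(\mathbf 1_S)=\sum_ry_rc_r.$$

After division by $\sum_ry_r$, this says that in each step of the dive the expected decrease in $\Theta$ is at least the expected cost of the chosen route. The dive stops after at most $n$ steps, and $\Theta(\emptyset)=0$. ∎

### Comparison with Random Subinstances

Let $N_p=\{i\in N:U_i\le p\}$, so that each customer is kept independently with probability $p$, and define

$$L(p)=\frac1p\,E\big[Z^{\rm LP}(N_p)\big].$$

Let $\tau$ have density $(1-\ln t)/2$ on $(0,1)$, and set $Q=\tau^2/(4k)$. Direct integration gives

$$E\Big[\ln\frac1Q\Big]=3+\ln(4k),\qquad E\big[Q^{-\beta}\big]=(4k)^\beta\frac{1-\beta}{(1-2\beta)^2}\quad\text{for }0<\beta<\tfrac12.\tag{5}$$

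**Lemma 3.5** *For every instance and every $k\ge1$,*

$$Z_n^*\le Z_n^{\rm D}\le E[L(Q)]+2\eta\sum_{i\in N}d_i.$$

*In particular, $Z_n^*\le E[L(Q)]$ if no route has more than $k$ customers.*

*Proof.* Checking each coordinate shows that

$$X^N=p^{-1/2}\mathbf 1_{N_p}+\frac12\int_0^pu^{-3/2}\mathbf 1_{N_u}\,du.$$

Let $\tilde L(u)=L(u)+2\eta\sum_{i\in N}d_i$. Lemma 3.1 gives $E[F(\mathbf 1_{N_u})]\le u\tilde L(u)$. Since $F$ is a maximum of linear functions, it follows that

$$\Psi_p(N)\le p^{1/2}\tilde L(p)+\frac12\int_0^pu^{-1/2}\tilde L(u)\,du.$$

Insert this in the definition of $\Theta$, exchange the order of integration, and substitute $u=p_0t^2$:

$$\Theta(N)\le\frac1{4\sqrt{p_0}}\int_0^{p_0}\frac{\tilde L(u)}{\sqrt u}\Big(1+\frac12\ln\frac{p_0}u\Big)du=\int_0^1\tilde L(p_0t^2)\,\frac{1-\ln t}2\,dt.$$

The last expression is $E[\tilde L(Q)]$, and Lemma 3.4 completes the proof. ∎

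### Exchangeable Customers

Now let the customers be exchangeable with $E(d)<\infty$. We may take $\eta=0$ if they are $k$-bounded. Define

$$a_n=\frac1nE[Z_n^{\rm LP}],\qquad\delta_i=a_i-a_{i+1}.$$

Note that $a_1=2E(d)$. Given $Q$, perform independent trials with success probability $Q$, and let $T_i$ be the index of the $i$th success.

**Lemma 3.6** *The numbers $\delta_i$ are nonnegative, $\sum_i\delta_i\le a_1$, and*

$$\frac{G_n}n\le\frac{E[Z_n^{\rm D}-Z_n^{\rm LP}]}n\le\eta a_1+\sum_{i=1}^{n-1}\delta_i\Pr(T_i\ge n).$$

*Proof.* For $n\ge2$, add optimal fractional solutions for the $n$ sets $N\setminus\{i\}$ and divide by $n-1$. The result covers $N$. By exchangeability, $E[Z_n^{\rm LP}]\le\frac n{n-1}E[Z_{n-1}^{\rm LP}]$, that is, $a_n\le a_{n-1}$. Since $a_n\ge0$, the first two claims follow.

Exchangeability also gives, on averaging over the customers,

$$E[L(p)]=\frac1p\sum_{m=1}^n\binom nmp^m(1-p)^{n-m}\,m\,a_m=n\sum_{m=1}^n\binom{n-1}{m-1}p^{m-1}(1-p)^{n-m}a_m.$$

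Let $B$ be the number of successes in the first $n-1$ trials. Lemma 3.5 then yields

$$\frac1nE[Z_n^{\rm D}]\le\eta a_1+E[a_{1+B}].\tag{6}$$

Finally, $a_{1+B}-a_n$ is the sum of $\delta_i$ over $B<i<n$, and $B<i$ holds exactly when $T_i\ge n$. ∎

We can now finish the proof. Since $E[T_i\mid Q]=i/Q$, Jensen's inequality and (5) give, for every $i$,

$$\sum_{n>i}\frac{\Pr(T_i\ge n)}n=E\Big[\sum_{n=i+1}^{T_i}\frac1n\Big]\le E\Big[\ln\frac{T_i}i\Big]\le E\Big[\ln\frac1Q\Big]=3+\ln(4k).$$

Divide the bound of Lemma 3.6 by $n$ and sum over $2\le n\le M$. As $G_1=0$,

$$\sum_{n=1}^M\frac{G_n}{n^2}\le2E(d)\,\big(\eta\ln M+3+\ln(4k)\big).\tag{7}$$

For a $k$-bounded sequence, take $\eta=0$ and let $M\to\infty$ to obtain (iii). In general, take $k=\lceil\ln M\rceil$. For $M\ge3$ we have $\eta\ln M\le1$ and $k\le2\ln M$. Since $4+\ln8<7$, this gives (ii).

For (i) we use the subadditive ergodic theorem of Kingman (1968), in the following form. Let $Z_{m,n}$, $0\le m<n$, be nonnegative random variables with $Z_{l,n}\le Z_{l,m}+Z_{m,n}$ for $l<m<n$. Suppose that $E[Z_{0,1}]<\infty$ and that their joint law is unchanged when every index is increased by 1. Then $Z_{0,n}/n$ converges almost surely and in $L^1$.

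These hypotheses hold for both the integer and the fractional cost of serving customers $m+1,\ldots,n$. Hence $Z_n^*/n$ and $Z_n^{\rm LP}/n$ have integrable limits $\zeta^*\ge\zeta^{\rm LP}$, and $G_n/n\to E[\zeta^*-\zeta^{\rm LP}]$. If this expectation were positive, the sum in (ii) would grow like a positive multiple of $\ln M$, contradicting (ii). Therefore $\zeta^*=\zeta^{\rm LP}$ almost surely, and Theorem 1.1 is proved. ∎

## 4 Proof of Theorem 1.2

By Markov's inequality,

$$\Pr(T_i\ge n\mid Q)\le\min\Big\{1,\frac i{nQ}\Big\}\le\Big(\frac i{nQ}\Big)^{1/4}.$$

Taking $\beta=1/4$ in (5), we obtain

$$\Pr(T_i\ge n)\le3\Big(\frac{4ki}n\Big)^{1/4}.\tag{8}$$

Suppose that (b) holds. Lemma 3.6, with $\eta=0$, gives

$$\max_{2^j\le n<2^{j+1}}\frac{G_n}n\le3(4k)^{1/4}\sum_{i<2^{j+1}}\delta_i\Big(\frac i{2^j}\Big)^{1/4}.$$

For fixed $i$, the sum of $(i/2^j)^{1/4}$ over those $j$ with $2^{j+1}>i$ is at most $2^{1/4}/(1-2^{-1/4})<8$. Summing over $j$,

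$$\sum_{j\ge0}\ \max_{2^j\le n<2^{j+1}}\frac{G_n}n\le24(4k)^{1/4}a_1<\infty.$$

Since $g_n\le G_n/n$ for all large $n$, (a) follows.

Conversely, suppose that (a) holds, and let $\gamma_j$ be the maximum of $g_n$ over $2^j\le n<2^{j+1}$. Choose $j_0\ge3$ such that

$$\sum_{j\ge j_0}\big(200\gamma_j+2^{-j}\big)\le1.$$

In the model of Section 2, create $m_j=\lceil200\gamma_j2^j\rceil$ sites of probability $2^{-j}$ for each $j\ge j_0$. Their total probability is at most 1, and we assign any remainder to one further site.

Let $j\ge j_0$ and $2^j\le n<2^{j+1}$. A site of probability $2^{-j}$ receives exactly three customers with probability

$$\binom n32^{-3j}(1-2^{-j})^{n-3}\ge\frac7{64}\Big(\frac78\Big)^{16}>\frac1{100}.$$

Here we used $\binom n3\ge\frac7{64}n^3$ for $n\ge8$, and the fact that $(1-1/v)^v$ increases with $v$. By Lemma 2.1,

$$G_n\ge\frac{m_j}{100}\ge2^{j+1}\gamma_j\ge ng_n.$$

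These customers have all the properties stated in the theorem. ∎

## 5 Consequences for Column Generation

The upper bounds above are achieved by the dive, which solves at most $n$ linear programs and never backtracks. For $k$-bounded customers these programs are the ordinary relaxations, and Theorem 1.1(iii) holds with $Z_n^{\rm D}$ in place of $Z_n^*$. For any exchangeable sequence with $E(d)<\infty$, let the limit $k=k_n$ on route size satisfy $k_n\to\infty$ and $k_n/n\to0$. Then Lemma 3.6, inequality (8) and dominated convergence give

$$E[Z_n^{\rm D}]=E[Z_n^{\rm LP}]+o(n).$$

These statements assume that each linear program is solved exactly. They make no claim about the time needed to generate columns.

The same argument turns a convergence rate for the relaxation into one for the integer problem, with no loss in the exponent.

**Corollary 5.1** *Let the customers be exchangeable and $k$-bounded, with $E(d)<\infty$, and let $\zeta=\lim a_n$. Suppose that $E[Z_n^{\rm LP}]\le\zeta n+Kn^{1-\beta}$ for all $n$, where $0<\beta<1/2$. Then, for all $n$,*

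$$\zeta n\le E[Z_n^{\rm LP}]\le E[Z_n^*]\le E[Z_n^{\rm D}]\le\zeta n+K(4k)^\beta\frac{1-\beta}{(1-2\beta)^2}\,n^{1-\beta}.$$

*Proof.* The first inequality holds because $a_n$ decreases to $\zeta$. For the last, note that

$$E\big[(1+B)^{-1}\mid Q\big]=\frac{1-(1-Q)^n}{nQ}\le\frac1{nQ}.$$

By Jensen's inequality, $E[a_{1+B}]\le\zeta+Kn^{-\beta}E[Q^{-\beta}]$. Now apply (5), and (6) with $\eta=0$. ∎

To simplify column generation, implementations often allow a route to visit a customer repeatedly. Each visit uses load and service time, and each counts toward covering the customer. Bramel and Simchi-Levi (1997, Section 4) observe that their theorem extends to this weaker relaxation.

That extension fails for general distributions. Take the parameters of Section 2, with locations independent and uniform on the unit circle. Almost surely no two customers can share a vehicle, so $Z_n^*=Z_n^{\rm LP}=2n$. Yet a vehicle can serve the same customer twice in succession, and weight $1/2$ on each such route gives a solution of cost $n$.

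## 6 Other Routing Models

The proof of Theorem 1.1 uses the routing model only through (R1), (R2) and the cutting of tours in Lemma 3.1. It therefore holds in any separable metric space and under any side constraints, provided that:

1. feasibility of a visiting sequence is a measurable function of the data of its customers;
2. each customer can be served alone; and
3. every nonempty subsequence of a feasible sequence is feasible.

Subject to the second condition, this includes several capacity constraints, several windows per customer, a closing time at the depot, and pairs of loads that cannot travel together. It does not include constraints linking different routes, such as a limit on fleet size. The results also apply to the set partitioning formulation, which has the same integer and fractional values by the first step in the proof of Lemma 3.1.

The proof of (7) needs only the first $M$ customers to be exchangeable. Theorem 1.1(ii) thus applies to an *arbitrary* instance with $M$ customers, revealed in uniformly random order. In that case $G_n$ is the expected gap for the first $n$ customers, and $E(d)$ is the average distance to the depot.

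Exchangeability cannot be replaced by stationarity. Use the parameters of Section 2, and divide the sequence into consecutive groups of three, with a uniformly random phase. Place each group at a single point, chosen independently and uniformly on the unit circle. This sequence is stationary, but the calculation in Lemma 2.1 gives $Z_n^*-Z_n^{\rm LP}=n/3+O(1)$ almost surely.

We do not know whether the term $\ln\ln M$ in Theorem 1.1(ii) is necessary, or whether the characterization in Theorem 1.2 remains valid when the number of customers per route is unbounded.
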